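# Approachability at Every Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer (2002) extended the approachability theorem of Blackwell (1956) to infinitely many coordinates, some of them inactive at each stage, and obtained convergence at almost every coordinate. We determine when convergence can be obtained at every coordinate. Over an analytic family of coordinates, Blackwell's condition suffices in all games if and only if the family has zero entropy, each coordinate being timed by its own clock. Equivalently, a fair coin obeys the law of large numbers along all the coordinates at once. The speed of this law carries over to all games, up to a constant factor and down to the scale of the iterated logarithm. With arbitrary action sets and payoffs in a Banach space, Blackwell's theorem holds in the weak topology if and only if the space is Asplund.

# 1 Introduction

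Blackwell (1956) showed how a player who takes one action in finitely many games at once can steer his vector of average payoffs to a given set. Lehrer (2002) allowed a whole probability space of games, or coordinates. He also allowed a coordinate to be inactive at some stages, in which case its average is taken over its active stages only. His conclusion is convergence at almost every coordinate.

The exceptional set in this conclusion depends on the play, and so the opponent has a say in it. This matters in the applications. When the coordinates are checking rules, an inspector may point after the fact to a rule that failed. When they are states of nature, as in Aumann and Maschler (1995), the opponent knows which one counts. We therefore ask when the exceptional set can be made empty.

Our main result (Theorem 2) answers this question for finite action sets and any analytic, in particular any Borel, family of coordinates. Blackwell's condition implies convergence at every coordinate, in every game over the family, exactly when the family has *zero entropy*. This means that a single random guess approximates each coordinate, through its first $N$ active stages, with probability $e^{-o(N)}$. When this fails, the opponent can already defeat every strategy in matching pennies. Matching pennies also determines the speed of convergence that can be guaranteed in all games (Theorem 3). The same entropy condition characterizes the families that admit regret-free strategies (Theorem 4).

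We then allow arbitrary action sets and payoffs in a Banach space, with the linear functionals as coordinates. Blackwell's theorem, for convex and non-convex sets, holds at every coordinate exactly in the Asplund spaces (Theorem 5).

Countable families have long been known to cause no difficulty. See Wald (1937) for selection rules, Lehrer (2001) and Sandroni et al. (2003) for calibration, and Lehrer (2003) for regret. For larger families, Rakhlin et al. (2011) tied approachability in norm to uniform convergence of martingales, and Foster et al. (2011) bounded calibration errors by sequential covering numbers. These bounds are uniform over the family and divide by the total number of stages, so they say nothing about a rarely active coordinate. Lu (2024) characterized learning with hypothesis-dependent mistake bounds by countable unions of Littlestone classes. Vovk (2009) showed that an analytic event which is null under every forecasting system can be bet against. His theorem does not identify the families for which the relevant event is null.

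Entropy has appeared before for selection rules that ignore the history and have positive density (Weiss (1971), Kamae (1973)). Packing dimension governs the exceptional branches of a tree-indexed random walk (Benjamini and Peres (1994)) and the predictability of sets of sequences (Athreya et al. (2007)). Our condition reduces to zero packing dimension for such rules. It also covers coordinates that depend on the history and are active arbitrarily rarely, where packing dimension gives the wrong answer.

Several tools are borrowed. Mixtures of supermartingales are used as in Chernov and Vovk (2010), and target points are chosen as in Bernstein and Shimkin (2015). Strategies are read off value functions as in Rakhlin et al. (2012). The random guesses resemble the fractional covers of Block et al. (2021). The ordinal ranks follow the unfolding method of descriptive set theory (Kechris (1995)), and related ranks were used in learning by Bousquet et al. (2021).

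As in Lehrer's paper, the geometric principles come first (Section 3) and the games afterwards (Sections 4 and 5). Section 6 works out the entropy condition in examples. Section 7 gives a counterexample to Lehrer's conjecture on convex sets.

# 2 Approachability without an Exceptional Set

Let $X$ be a countable set of *signals* and $X^*$ the set of non-empty finite sequences of signals. Fix $d\ge 0$ and put $A=\{0\}\cup(\{1\}\times[0,1]^d)\subset\mathbb R^{d+1}$. A *coordinate* is a function $\omega:X^*\to A$. The space $\mathcal R$ of all coordinates is compact and metrizable in the product topology. A non-empty $\Omega\subset\mathcal R$ is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$.

Given signals $x=(x_1,x_2,\dots)$, write $x^n=(x_1,\dots,x_n)$ and $\omega_n=\omega(x^n)=(\omega_{n,0},\dots,\omega_{n,d})$. The coordinate $\omega$ is *active* at stage $n$ if $\omega_{n,0}=1$. Its clock is $N_n=N_n(\omega)=\sum_{t\le n}\omega_{t,0}$. It is *persistent* along $x$ if $N_n\to\infty$.

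A *game over* $\Omega$ has finite action sets $S_1,S_2$. At stage $n$ player 2 announces $x_n$, and then the players choose $i_n\in S_1$ and $j_n\in S_2$ simultaneously. If $h$ is the history up to and including $x_n$, the payoff is
$$Y_n(\omega)=\langle\omega_n,u(h,i_n,j_n)\rangle,\qquad\omega\in\Omega,$$
where $u$ is any function into $\mathbb R^{d+1}$ with $\|u\|_1\le1$. It is extended bilinearly to mixed actions. The average payoff is $\bar Y_n(\omega)=\sum_{t\le n}Y_t(\omega)/N_n(\omega)$, with $0/0=0$. Both players use behavior strategies.

**Remark.** Up to scale, this includes every game of Lehrer (2002) with finite action sets and uniformly bounded payoffs. Let the signal be the previous pair of actions, and let $\omega_{n,1},\dots,\omega_{n,d}$ list the entries of the current payoff matrix at $\omega$, mapped affinely into $[0,1]$. Letting player 2 choose the signals only makes the task of player 1 harder. When $d=0$, a coordinate is just a checking rule.

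A *target* is a non-empty product of intervals $C\subset\mathbb R^\Omega$. If all members of $\Omega$ are always active, every non-empty convex $C\subset\mathbb R^\Omega$ is also called a target.

**Definition 1** *A target $C$ is approachable everywhere if player 1 has a strategy under which, against each strategy of player 2, the following holds almost surely. There are points $c_n\in C$ such that $\bar Y_n(\omega)-c_n(\omega)\to0$ for every persistent $\omega\in\Omega$.*

**Definition 2** *A target $C$ satisfies Blackwell's condition if for every history $h$ ending with a signal $x_n$, and every $q\in\Delta(S_2)$, there are $p\in\Delta(S_1)$ and $c\in C$ such that $\langle\omega_n,u(h,p,q)\rangle=c(\omega)$ for all $\omega\in\Omega$ active at stage $n$.*

For $\varepsilon>0$ consider the neighborhoods
$$B_n(\omega,x,\varepsilon)=\Big\{a\in\mathcal R:\ \sum_{t\le n}\|a_t-\omega_t\|_\infty\le\varepsilon N_n(\omega)\Big\}.$$

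**Definition 3** *The family $\Omega$ has zero entropy if there is a Borel probability $\mu$ on $\mathcal R$, called a witness, such that*
$$\frac{-\log\mu(B_n(\omega,x,\varepsilon))}{N_n(\omega)}\to0$$
*for every $x$, every $\omega\in\Omega$ persistent along $x$, and every $\varepsilon>0$.*

No uniformity in $\omega$ or $x$ is required. Mixing witnesses shows that zero entropy is preserved under countable unions. In particular, countable families have it.

Throughout, $\xi_1,\xi_2,\dots$ are independent fair signs, called tosses. A *policy* chooses each signal $x_n$ as a function of $\xi_1,\dots,\xi_{n-1}$.

**Definition 4** *The family $\Omega$ obeys the law of large numbers if under every policy, almost surely, $\sum_{t\le n}\xi_t\omega_t/N_n(\omega)\to0$ for all persistent $\omega\in\Omega$.*

# 3 The Geometric Principles

## 3.1 From a witness to convergence

For a probability $\mu$ on $\mathcal R$, signals $x$, and a sequence $z=(z_t)$ in $\mathbb R^{d+1}$, put
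$$W_n(z)=\sum_{r\ge1}2^{-r}\int\prod_{t\le n}\big(1+2^{-r}\langle a_t,z_t\rangle\big)\,d\mu(a).$$
We repeatedly use
$$\log(1+y)\ge y-y^2\qquad(|y|\le1/2).\tag{3.1}$$

**Proposition 1** *Suppose that*

*(a) $\mu$ is a witness for $\Omega$;*

*(b) $\|z_t\|_1\le1$ for all $t$; and*

*(c) $\sup_nW_n(z)<\infty$.*

*Then $\limsup_n\sum_{t\le n}\langle\omega_t,z_t\rangle/N_n(\omega)\le0$ for every persistent $\omega\in\Omega$.*

**Proof.** Let $\eta=2^{-r}$ and $Z_n=\sum_{t\le n}\langle\omega_t,z_t\rangle$. Every $a\in B_n(\omega,x,\eta)$ satisfies
$$\sum_{t\le n}\langle a_t,z_t\rangle\ge Z_n-\eta N_n,\qquad\sum_{t\le n}\langle a_t,z_t\rangle^2\le\sum_{t\le n}\|a_t\|_\infty\le2N_n.$$
By (3.1),
$$W_n(z)\ge\eta\,\mu(B_n(\omega,x,\eta))\exp(\eta Z_n-3\eta^2N_n).$$
Conditions (a) and (c) give $\limsup Z_n/N_n\le3\eta$, and $r$ is arbitrary. ■

## 3.2 Plans of bounded length

A *record* is a pair $(x^n,w^n)\in X^n\times[0,1]^n$. Let $\mathcal A$ be a set of records, possibly of different lengths. A *plan* for $\mathcal A$ announces signals one at a time and observes the toss $\xi_t$ after announcing $x_t$. After a bounded number of steps it stops and names a record of $\mathcal A$ whose signals are exactly those announced. Each decision is a function of the tosses already observed.

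The *gain* of the plan is $G=\sum_t\xi_tw_t$, where $w$ comes from the named record. Let $R(\mathcal A)\ge0$ be the supremum of $\mathbb EG$ over all plans, with $R(\emptyset)=0$.

We need a standard change of measure. If the relative entropy $D(Q\|P)$ is at most $K$, then for every event $F$,
$$Q(F)\ge\tfrac12\quad\text{implies}\quad P(F)\ge\tfrac14e^{-2K}.\tag{3.2}$$
This follows from $D(Q\|P)\ge Q(F)\log(1/P(F))-\log2$. The relative entropy of a sign of mean $m$ with respect to a fair sign is at most $m^2$.

**Proposition 2** *Suppose that $\sum_tw_t\le N$ for every record of $\mathcal A$, and write $R=R(\mathcal A)$. Then:*

*(i) There is a hedge, that is, a system of numbers $b_t=b_t(x^t,z^{t-1})\in[0,1]$, such that for every $(x^n,w^n)\in\mathcal A$ and every $z^n\in[-1,1]^n$,*
$$\sum_{t\le n}(w_t-b_t)z_t\le R.\tag{3.3}$$

*(ii) If $R>\rho\ge0$, some plan satisfies $P(G>\rho-2\sqrt N)\ge1/2$.*

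*(iii) For each $\kappa\in(0,1]$ there is a random function $f:X^*\to[0,1]$ such that for every $(x^n,w^n)\in\mathcal A$,*
$$P\Big(\sum_{t\le n}(f(x^t)-w_t)^2\le4R/\kappa\Big)\ge\tfrac14e^{-2\kappa^2N}.$$

**Proof.** (i) If $x^t$ does not begin the signals of any record, set $b_t=0$. Otherwise let $V(x^t,z^t)$ be the supremum, over plans that continue from $x^t$, of
$$\mathbb E\Big[\sum_{l\le t}z_lw_l+\sum_{l>t}\xi_lw_l\Big].$$
At $t=0$ this equals $R$. The function $V$ is convex, non-decreasing and 1-Lipschitz in each $z_l$.

Put $V^\pm=V(x^t,(z^{t-1},\pm1))$ and $b_t=(V^+-V^-)/2\in[0,1]$. Announcing $x_t$ is one way to continue from $x^{t-1}$, so $V(x^{t-1},z^{t-1})\ge(V^++V^-)/2$. By convexity,
$$V(x^t,z^t)\le\tfrac12(V^++V^-)+b_tz_t\le V(x^{t-1},z^{t-1})+b_tz_t.$$
Stopping at once shows that $V(x^n,z^n)\ge\sum_tw_tz_t$ for a record $(x^n,w^n)$. Summing over $t$ gives (3.3).

(ii) A plan with $\mathbb EG>\rho$ can name only finitely many records, so we may assume that $\mathcal A$ is finite. Backward induction gives a plan that is optimal from every node. Along it $G=R+\sum_tb_t\xi_t$, where the hedge is evaluated at $z=\xi$, and $b_t=w_t=0$ after the plan stops.

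After $\xi_t=-1$ one could imitate the continuation that follows $\xi_t=1$. Hence
$$V^-\ge V^+-2\,\mathbb E[w_t\mid\xi^{t-1},\xi_t=1].$$
It follows that $b_t^2\le b_t\le2\,\mathbb E[w_t\mid\xi^{t-1}]$. Thus $G$ has mean $R>\rho$ and variance at most $2N$, and Chebyshev's inequality applies.

(iii) Feed the hedge recursively with $z_t=(\xi_t-\kappa b_t)/2$, using the same tosses for all sequences of signals, and set $f(x^t)=b_t$.

Fix a record. Let $Q$ be the law under which $\xi_1,\dots,\xi_n$ are independent with means $\kappa w_1,\dots,\kappa w_n$. Since $b_t$ depends only on earlier tosses, taking expectations in (3.3) gives
$$\frac\kappa2\,\mathbb E_Q\sum_{t\le n}(w_t-b_t)^2\le R.$$
By Markov's inequality the event in (iii) has $Q$-probability at least $1/2$. Since $D(Q\|P)\le\kappa^2N$, the claim follows from (3.2). ■

## 3.3 A dichotomy for analytic families

The bounds of Proposition 2 do not involve the lengths of the records. This is what lets us work with the clock of each coordinate. The remaining difficulty is that large gains at different times must be made to occur at a single coordinate.

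A *gauge* is a non-decreasing positive function $\varphi$ such that $\varphi(2N)\le2\varphi(N)$ and $\varphi(N)\ge\sqrt{N\log\log N}$ for all large $N$.

**Theorem 1** *Suppose that $\Omega$ is analytic, $\varphi$ is a gauge and $0\le k\le d$. Then at least one of the following holds.*

*(i) Under some policy, almost surely there is a persistent $\omega\in\Omega$ with*
$$\limsup_n\frac{\sum_{t\le n}\xi_t\omega_{t,k}}{\varphi(N_n(\omega))}\ge1.$$

*(ii) There are sets of records $\mathcal A_{s,m}$, with $s$ in a countable set and $m\ge2$, such that:*

- *$R(\mathcal A_{s,m})\le\varphi(2^m)$, and $\sum_tw_t\le2^m$ for each record of $\mathcal A_{s,m}$.*
- *For every $x$ and every $\omega\in\Omega$ persistent along $x$, there is an $s$ with the following property. For all large $n$, the set $\mathcal A_{s,m}$ with $m=\lceil\log_2N_n(\omega)\rceil$ contains a record $(x^n,w^n)$ satisfying $\sum_{t\le n}|w_t-\omega_{t,k}|\le1$.*

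**Proof.** Let $\pi:\mathbb N^{\mathbb N}\to\Omega$ be continuous and onto. For a finite sequence of integers $\beta$, let $\Omega_\beta$ be the image of the set of sequences that begin with $\beta$. A *position* is a pair $s=(x^n,\beta)$ such that
$$\sum_{t\le n}\|\omega_t-\omega'_t\|_\infty<1\quad\text{for all }\omega,\omega'\in\Omega_\beta.$$
There are countably many positions. All members of $\Omega_\beta$ are active at the same stages along $x^n$, and we let $N(s)$ be the number of these stages. Choose one $\omega\in\Omega_\beta$ and call $(x^n,(\omega_{t,k})_{t\le n})$ the record of $s$. Write $s'\succ s$ if both components of $s'$ strictly extend those of $s$.

For a set $U$ of positions, let $\mathcal A(s,U,m)$ consist of the records of those $s'\in U$ with $s'\succ s$ and $2^{m-1}<N(s')\le2^m$. Call $s$ *rich in* $U$ if $R(\mathcal A(s,U,m))>\varphi(2^m)$ for infinitely many $m$.

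Let $U_0$ be the set of all positions. Let $U_{\gamma+1}$ consist of the members of $U_\gamma$ that are rich in $U_\gamma$, and take intersections at limit ordinals. These sets decrease and stabilize at a set $U_\infty$, each of whose members is rich in $U_\infty$.

*Case 1: $U_\infty$ is empty.* Every position $s$ has a rank, namely the ordinal $\gamma$ with $s\in U_\gamma\setminus U_{\gamma+1}$. Put $\mathcal A_{s,m}=\mathcal A(s,U_\gamma,m)$, except for the finitely many $m$ at which this set has $R>\varphi(2^m)$. For those $m$ put $\mathcal A_{s,m}=\emptyset$.

Let $\omega=\pi(\alpha)$ be persistent along $x$. By continuity there are positions $s_1\prec s_2\prec\cdots$ of the form $s_n=(x^n,\beta_n)$, where $\beta_n$ is a prefix of $\alpha$. Let $s$ be one of least rank $\gamma$ among them. All later $s_n$ belong to $U_\gamma$, so for large $n$ their records are as required in (ii).

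*Case 2: $U_\infty$ is not empty.* We build a policy that moves in rounds from one position of $U_\infty$ to another. It starts by announcing the signals of any position of $U_\infty$.

Suppose that round $l$ starts at $s=(x^n,\beta)\in U_\infty$. Since $s$ is rich in $U_\infty$, we can choose $m\ge l$ such that
$$R(\mathcal A(s,U_\infty,m))>\varphi(2^m),\qquad 2\cdot2^{m/2}+2N(s)+1\le\varphi(2^m)/l.$$
Proposition 2(ii) gives a plan for $\mathcal A(s,U_\infty,m)$ whose gain exceeds $\varphi(2^m)-2\cdot2^{m/2}$ with probability at least $1/2$. Call this event a success.

The plan necessarily begins by announcing $x^n$. Fix values of its first $n$ tosses given which success still has probability at least $1/2$. The policy follows the plan as though these values had occurred, and uses the true tosses from stage $n+1$ on. The plan ends by naming the record of some $s'\in U_\infty$ with $s'\succ s$ and $2^{m-1}<N(s')\le2^m$. The next round starts at $s'$.

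Each round succeeds with conditional probability at least $1/2$. Hence almost surely infinitely many rounds succeed. The second components of the positions visited are longer and longer prefixes of one sequence $\alpha$. The coordinate $\omega=\pi(\alpha)$ lies in all the corresponding sets $\Omega_\beta$, and it is persistent.

Suppose that round $l$ succeeds and ends at stage $n'$. Replacing the fixed tosses by the true ones changes the gain by at most $2N(s)$. Replacing the named record by the values of $\omega$ changes it by at most 1. Therefore
$$\sum_{t\le n'}\xi_t\omega_{t,k}\ge(1-1/l)\,\varphi(2^m)\ge(1-1/l)\,\varphi(N_{n'}(\omega)),$$
and (i) holds. ■

# 4 Games over a Family of Coordinates

## 4.1 The strategy

A *system of bets* consists of a probability space $(\Theta,\nu)$ and vectors $g_t(\theta)\in[-\frac12,\frac12]^{d+1}$, measurable in $\theta$. The vector $g_t(\theta)$ may depend on $x^t$ and on earlier vectors $z_1,\dots,z_{t-1}$.

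**Proposition 3** *Suppose that the target $C$ satisfies Blackwell's condition, and fix a system of bets. Then there is a strategy of player 1, together with vectors $z_t$ and points $c_n\in C$ determined by the play, such that $\|z_t\|_1\le1$,*
$$N_n(\omega)\big(\bar Y_n(\omega)-c_n(\omega)\big)=2\sum_{t\le n}\langle\omega_t,z_t\rangle\quad\text{for all }\omega\in\Omega,\tag{4.1}$$
*and, against every strategy of player 2, the sequence*
$$M_n=\int\prod_{t\le n}\big(1+\langle g_t(\theta),z_t\rangle\big)\,d\nu(\theta)$$
*is almost surely bounded.*

**Proof.** We have $M_n-M_{n-1}=\langle v,z_n\rangle$ for a vector $v$ known at the history $h$ that ends with $x_n$. Let $p,q$ be optimal mixed actions in the matrix game $\langle v,u(h,i,j)\rangle$, in which player 1 minimizes. Let $p'$ and $\hat c_n\in C$ be supplied by Blackwell's condition for $q$. Player 1 plays $p$, and we set
$$z_n=\tfrac12\big(u(h,i_n,j_n)-u(h,p',q)\big).$$
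For every $j$, optimality gives $\langle v,u(h,p,j)\rangle\le\langle v,u(h,p',q)\rangle$. So $M_n$ is a positive supermartingale and is almost surely bounded.

Let $c_n(\omega)$ be the average of $\hat c_t(\omega)$ over the stages $t\le n$ at which $\omega$ is active, or $\hat c_1(\omega)$ if there are none. For either kind of target $c_n\in C$, and (4.1) holds by construction. ■

## 4.2 A necessary and sufficient condition

For $0\le k\le d$, let $\Gamma_k$ be the matching pennies game with $S_1=S_2=\{-1,1\}$ and $Y_n(\omega)=i_nj_n\omega_{n,k}$. In this game the target $\{0\}$ satisfies Blackwell's condition.

Player 2 can *implement* any policy in $\Gamma_k$. He chooses $j_n$ uniformly at random, which makes $\xi_n=i_nj_n$ a sequence of independent fair signs whatever player 1 does. He then announces the signals that the policy prescribes.

**Theorem 2** *Suppose that $\Omega$ is analytic. Then the following are equivalent.*

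*(a) $\Omega$ has zero entropy.*

*(b) In every game over $\Omega$, every target that satisfies Blackwell's condition is approachable everywhere.*

*(c) $\Omega$ obeys the law of large numbers.*

*If they fail, there are $k$, $\delta>0$ and a strategy of player 2 in $\Gamma_k$ such that, against every strategy of player 1, almost surely some persistent $\omega\in\Omega$ has $\limsup_n\bar Y_n(\omega)\ge\delta$.*

**Proof.** *(a) implies (b).* Let $\mu$ be a witness. Use the bets $g_t=\pm2^{-r}a_t$, where the sign is fair, $r\ge1$ has probability $2^{-r}$, and $a$ has law $\mu$. Then $M_n=\frac12(W_n(z)+W_n(-z))$. On every play where $M_n$ is bounded, apply Proposition 1 to $z$ and to $-z$, and use (4.1).

*(b) implies (c).* Let player 1 approach $\{0\}$ everywhere in $\Gamma_k$ while player 2 implements a given policy. This gives the $k$-th component of Definition 4.

*(c) implies (a).* Fix $k$. For each integer $r\ge1$, apply Theorem 1 with $\varphi(N)=N/r^2$. Alternative (i) contradicts (c), so (ii) holds. Apply Proposition 2(iii) to each resulting set $\mathcal A_{s,m}$, with $N=2^m$ and $\kappa=1/r$. Let $P_k$ be a mixture of the laws obtained, with weights of the form $\zeta_{r,s}m^{-2}$, where $\zeta_{r,s}>0$.

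Let $\omega\in\Omega$ be persistent along $x$, and let $m=\lceil\log_2N_n\rceil$, so that $2^m\le2N_n$. Passing from the record in (ii) to the values of $\omega$ changes a sum of squared errors by at most 2. Hence for each $r$ there is an $s$ such that, for all large $n$,
$$P_k\Big(\sum_{t\le n}(f(x^t)-\omega_{t,k})^2\le\frac{8N_n}r+2\Big)\ge\frac{\zeta_{r,s}}{4m^2}\,e^{-4N_n/r^2}.$$
Since $r$ is arbitrary, for every $\varepsilon>0$,
$$P_k\Big(\sum_{t\le n}(f(x^t)-\omega_{t,k})^2\le\varepsilon N_n\Big)=e^{-o(N_n)}.\tag{4.2}$$

Draw $f_0,\dots,f_d$ independently from $P_0,\dots,P_d$. Define a random coordinate $a$ by $a=0$ where $f_0<1/2$, and $a=(1,f_1,\dots,f_d)$ elsewhere. Let $\mu$ be its law.

Suppose that all $d+1$ events in (4.2) occur. Then $a$ and $\omega$ differ in activity at no more than $4\varepsilon N_n$ stages, each of which contributes 1 to $\sum_{t\le n}\|a_t-\omega_t\|_\infty$. By the Cauchy–Schwarz inequality, the stages at which both are active contribute at most $d\sqrt\varepsilon N_n$. Therefore
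$$\mu\big(B_n(\omega,x,4\varepsilon+d\sqrt\varepsilon)\big)=e^{-o(N_n)},$$
and $\mu$ is a witness.

This construction used only alternative (ii), for all $k$ and $r$. If (a) fails, alternative (i) therefore holds for some $k$ and $r$. Implementing that policy proves the last assertion, with $\delta=1/r^2$. ■

## 4.3 The speed of convergence

Matching pennies is also the hardest case for the speed of convergence.

**Theorem 3** *Suppose that $\Omega$ is analytic and $\varphi$ is a gauge. Then at least one of the following holds.*

*(i) In some $\Gamma_k$, player 2 can guarantee that almost surely some persistent $\omega\in\Omega$ has*
$$\limsup_n\frac{N_n\,\bar Y_n(\omega)}{\varphi(N_n)}\ge1.$$

*(ii) In every game over $\Omega$, and for every target $C$ that satisfies Blackwell's condition, player 1 can guarantee that almost surely there are $c_n\in C$ with*
$$\limsup_n\frac{N_n\,|\bar Y_n(\omega)-c_n(\omega)|}{\varphi(N_n)}\le26(d+1)\quad\text{for every persistent }\omega\in\Omega.$$

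**Proof.** If alternative (i) of Theorem 1 holds for some $k$, player 2 implements its policy. Otherwise alternative (ii) supplies sets $\mathcal A^k_{s,m}$ for every $k$.

We use one bet for each $\theta=(k,\sigma,s,m)$, where $\sigma=\pm1$. Its weight has the form $\zeta_{k,s}m^{-2}$ with $\zeta_{k,s}>0$. Put $\kappa=\sqrt{2^{-m}\log m}$ and $y_t=\sigma z_{t,k}$. Let $b_t$ be the hedge of $\mathcal A^k_{s,m}$, fed with the numbers $(y_t-\kappa b_t)/2$. The vector $g_t(\theta)$ has $k$-th entry $\sigma\kappa b_t/2$, and its other entries are zero. Player 1 uses the strategy of Proposition 3.

Consider a play on which $M=\sup_nM_n$ is finite. For every $\theta$ and $n$, (3.1) gives
$$\sum_{t\le n}\Big(b_ty_t-\frac\kappa2b_t^2\Big)\le\frac2\kappa\log\frac{Mm^2}{\zeta_{k,s}}.$$
For a record $(x^n,w^n)\in\mathcal A^k_{s,m}$, inequality (3.3) gives $\sum_t(w_t-b_t)(y_t-\kappa b_t)\le2\varphi(2^m)$. Using $w_tb_t\le(w_t^2+b_t^2)/2$ and $\sum_tw_t^2\le2^m$, we obtain
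$$\sum_{t\le n}w_ty_t\le2\varphi(2^m)+\frac\kappa2\,2^m+\frac2\kappa\log\frac{Mm^2}{\zeta_{k,s}}.$$
For fixed $s$ and $m\to\infty$, the right side equals $2\varphi(2^m)+(\frac92+o(1))\sqrt{2^m\log m}$. This is at most $(\frac{13}2+o(1))\varphi(2^m)$.

Given a persistent $\omega\in\Omega$, take $s$, $m$ and the record from Theorem 1(ii). For large $n$ we have $\varphi(2^m)\le2\varphi(N_n)$. Using both signs $\sigma$,
$$\Big|\sum_{t\le n}\omega_{t,k}z_{t,k}\Big|\le(13+o(1))\,\varphi(N_n).$$
Sum over $k$ and apply (4.1). ■

## 4.4 Regret

Theorem 2 asks for one event of probability one that serves all coordinates. For regret, zero entropy is necessary even when this event may depend on the coordinate. Analyticity is not needed either.

Let $d=0$, and let $v(i,j)$ be the utility of player 1 in a finite game. Put $z^i_t=v(i,j_t)-v(i_t,j_t)$. There is *no regret along* a set of stages if the set is finite or if, for each $i$, the running averages of $z^i_t$ over that set have upper limit at most zero.

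A strategy is *regret-free over* $\Omega$ if, for each strategy of player 2 and each $\omega\in\Omega$, the following holds almost surely. There is no regret along the active stages of $\omega$, and for each action there is no regret along the stages at which it is played.

**Theorem 4** *Suppose that $d=0$ and that $\Omega\subset\mathcal R$ is arbitrary. Then player 1 has a regret-free strategy over $\Omega$ in every finite game if and only if $\Omega$ has zero entropy.*

**Proof.** Let $\mu$ be a witness, and rescale so that $|z^i_t|\le1$. Put
$$L_n=\sum_iW_n(z^i)+\sum_{i,i'}\sum_{r\ge1}2^{-r}\prod_{t\le n}\big(1+2^{-r}\mathbb 1_{\{i_t=i'\}}z^i_t\big).$$
Its increment has the form $\sum_i\gamma(i_n,i)\,(v(i,j_n)-v(i_n,j_n))$, where the matrix $\gamma\ge0$ is known before the actions are chosen. Against any $q$, a best reply makes the expected increment non-positive. By the minimax theorem, one mixed action does so against every $j$. Playing it makes $L_n$ a positive supermartingale, which is almost surely bounded. Proposition 1 gives no regret along each $\omega\in\Omega$, and (3.1) gives no regret along each action.

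Conversely, fix $\kappa\in(0,\frac12]$. Take a regret-free strategy for $v(i,j)=i(j-\kappa)$, where $i\in\{0,1\}$ and $j=\pm1$. Run it against independent fair signs $j_t$, using the same random draws for all sequences of signals. Then $a(x^n)=i_n$ is a random coordinate. Let $\mu_\kappa$ be its law.

Fix $x$, a persistent $\omega\in\Omega$, and $\varepsilon\in(0,1]$. Let $Q$ be the law of the play when player 2 announces $x$ and draws the $j_t$ independently with means $(1+\varepsilon)\kappa\omega_t$. Let $I_n,J_n,K_n$ count the stages $t\le n$ at which $(i_t,\omega_t)$ equals $(1,1)$, $(0,1)$ and $(1,0)$, respectively.

The mean of $j_t-\kappa$ is $\varepsilon\kappa$ at the active stages of $\omega$, and $-\kappa$ at the others. By the martingale strong law, no regret along $\omega$ and no regret along action 1 give, $Q$-almost surely,
$$\varepsilon\kappa J_n\le o(N_n),\qquad\kappa K_n-\varepsilon\kappa I_n\le o(I_n+K_n)+O(1).$$
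Since $I_n\le N_n$, it follows that $Q(J_n+K_n\le2\varepsilon N_n)\to1$. Over the first $n$ stages, the relative entropy of $Q$ with respect to the law under fair signs is at most $4\kappa^2N_n$. By (3.2), for large $n$,
$$\mu_\kappa(B_n(\omega,x,2\varepsilon))\ge\tfrac14e^{-8\kappa^2N_n}.$$
Any mixture of $\mu_{1/2},\mu_{1/3},\dots$ with positive weights is therefore a witness. ■

# 5 Games with Payoffs in a Banach Space

We now allow arbitrary action sets, with mixed actions of finite support. There are no signals. The payoffs $Y(h,i,j)$ lie in a bounded subset of a real Banach space $E$. The coordinates are the members of the dual unit ball $B^*$, and they are always active.

Approaching a set $C\subset E$ everywhere now means that, almost surely, $\bar Y_n-c_n\to0$ in the weak topology for some $c_n\in C$. This is unrelated to Blackwell's notion of weak approachability.

**Definition 5** *A non-empty bounded set $C\subset E$ is a B-set if the following holds for every history $h$, continuous linear map $T:E\to\mathbb R^m$, point $y\in\mathbb R^m$ and $\varepsilon>0$. There are a point $y'$ of $\overline{TC}$ nearest to $y$ and a mixed action $p$ such that*
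$$\langle y-y',\,TY(h,p,j)-y'\rangle\le\varepsilon\quad\text{for all }j.$$

This is Blackwell's geometric condition, imposed on each finite dimensional image. For convex $C$ it is equivalent to
$$\inf_p\sup_j\lambda(Y(h,p,j))\le\sup_C\lambda\quad\text{for all }h\text{ and all }\lambda\in E^*.\tag{5.1}$$
In one direction take $\lambda=T^*(y-y')$. In the other take $T=\lambda$ and $y$ large.

We use two facts from Namioka and Phelps (1975). First, $E$ is *Asplund* if and only if every non-empty weak\*-compact subset of $B^*$ has non-empty relatively weak\*-open subsets of arbitrarily small norm diameter. Second, a product of two Asplund spaces is Asplund. Reflexive spaces and $c_0$ are Asplund, while $\ell_1$ and $C[0,1]$ are not.

The next proposition is a separable reduction in the spirit of Cúth and Fabian (2016).

**Proposition 4** *Suppose that $E$ is Asplund. Then each finite sequence $f_1,\dots,f_n$ in $E$ can be assigned a non-empty countable set $\Lambda(f_1,\dots,f_n)\subset B^*$ with the following property. A bounded sequence $(f_n)$ tends weakly to zero whenever $\lambda(f_n)\to0$ for every $\lambda\in\bigcup_m\Lambda(f_1,\dots,f_m)$.*

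**Proof.** Fix an integer $r\ge1$ and put $K_0=B^*$. Obtain $K_{\gamma+1}$ from a non-empty $K_\gamma$ by removing a non-empty relatively weak\*-open set of diameter at most $1/r$. Take intersections at limit ordinals. The process ends at the empty set.

For a non-empty weak\*-closed $D\subset B^*$, compactness gives a last ordinal $\gamma(D)$ such that $D\cap K_{\gamma(D)}\ne\emptyset$. Choose $\lambda_r(D)$ in this intersection. Let $\Lambda(f_1,\dots,f_n)$ consist of the points $\lambda_r(D)$, for all $r$ and all non-empty sets
$$D=\{\lambda\in B^*:\ k_t\le r\lambda(f_t)\le k_t+1\text{ for }t\le n\},\qquad k_1,\dots,k_n\in\mathbb Z.$$

Given $\lambda\in B^*$ and $r$, take $k_t=\lfloor r\lambda(f_t)\rfloor$. The corresponding sets $D_n$ contain $\lambda$ and decrease. Hence the ordinals $\gamma(D_n)$ do not increase, and they equal some $\gamma$ from an index $m$ on. For $n\ge m$, all the points $\lambda_r(D_n)$ lie in $K_\gamma\setminus K_{\gamma+1}$, so they are within $1/r$ of each other. Also $\lambda$ and $\lambda_r(D_n)$ differ at $f_n$ by at most $1/r$. Thus
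$$|\lambda(f_n)-\lambda_r(D_m)(f_n)|\le(1+\|f_n\|)/r.$$
Let $n\to\infty$ and then $r\to\infty$. ■

**Theorem 5** *For a Banach space $E$ the following are equivalent.*

*(a) $E$ is Asplund.*

*(b) In every game with bounded payoffs in $E$, every B-set is approachable everywhere.*

*(c) In every such game whose payoffs do not depend on the history, every closed convex B-set is approachable everywhere.*

**Proof.** *(a) implies (b).* Rescale so that the payoffs and $C$ lie in the unit ball. Player 1 builds a list $\lambda_1=0,\lambda_2,\dots$ in $B^*$ as he plays. After stage $n$ he puts
$$T_n=(2^{-l}\lambda_l)_{l\le n}:E\to\mathbb R^n,\qquad\Delta_n=\operatorname{dist}(T_n\bar Y_n,T_nC).$$
He picks $c_n\in C$ such that $f_n=\bar Y_n-c_n$ satisfies $\|T_nf_n\|\le\Delta_n+1/n$. He picks $\lambda_{n+1}$ by a diagonal enumeration, so that every member of every $\Lambda(f_1,\dots,f_m)$ is eventually listed. He then plays the mixed action given by Definition 5 for $T_n$, $y=T_n\bar Y_n$ and $\varepsilon=1/n$.

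Adding $\lambda_{n+1}$ to the list increases a squared distance by at most $4^{-n}$. Therefore
$$\Delta_{n+1}^2\le\Big\|\frac n{n+1}(y-y')+\frac1{n+1}(T_nY_{n+1}-y')\Big\|^2+4^{-n}.$$
Expanding the square and using $4^{-n}\le(n+1)^{-2}$ gives
$$\mathbb E[\Delta_{n+1}^2\mid h]\le\Big(\frac n{n+1}\Big)^2\Delta_n^2+\frac7{(n+1)^2}.$$
Thus $\mathbb E\Delta_n^2\le7/n$, and $\Delta_n^2+\sum_{m>n}7/m^2$ is a positive supermartingale. So $\Delta_n\to0$ almost surely. On this event $\lambda_l(f_n)\to0$ for every $l$, and Proposition 4 shows that $f_n\to0$ weakly.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Suppose that $E$ is not Asplund. Write $E=F\oplus\mathbb R$, where $F$ is a closed hyperplane. Then $F$ is not Asplund either. Let $S_1$ and $S_2$ be the unit balls of $F^*$ and $F$, and put
$$Y(i,j)=(j,i(j)),\qquad C=\{(y,s):\ \|y\|\le s\le1\}.$$
A functional $(\lambda,a)$ has supremum $\max(0,\|\lambda\|+a)$ on $C$. Its supremum over the payoffs $Y(i,\cdot)$ is $\|\lambda+ai\|$. Take $i=0$ if $a\ge0$, and $i=\lambda/\max(|a|,\|\lambda\|)$ if $a<0$. This verifies (5.1), so $C$ is a B-set.

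There are $\delta>0$ and a non-empty weak\*-compact $K\subset S_1$ all of whose non-empty relatively open subsets have diameter greater than $2\delta$. Player 2 walks down a tree of the kind used by Stegall (1975). He maintains a non-empty relatively open $U\subset K$, starting with $K$. At stage $t$ he chooses $y_t\in S_2$ and $\rho_t\in[-1,1]$ such that both sets
$$U_\pm=\{\lambda\in U:\ \pm(\lambda(y_t)-\rho_t)>\delta\}$$
are non-empty. He tosses $\xi_t$, plays $j_t=\xi_ty_t$, and replaces $U$ by $U_{\xi_t}$.

By compactness, some $\lambda$ lies in the closures of all the successive sets $U$. For every $t$,
$$\lambda(j_t)-i_t(j_t)\ge\delta+\xi_t\big(\rho_t-i_t(y_t)\big).$$
The last terms are bounded martingale differences. So almost surely the functional $(\lambda,-1)$ has lower limit at least $\delta$ along $\bar Y_n$. It is non-positive on $C$, and hence $C$ is not approachable everywhere. ■

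# 6 Zero Entropy and the Law of Large Numbers

Lehrer viewed approachability as an extension of the law of large numbers. By Theorem 2, at every coordinate the two are equivalent. We now identify the condition in three cases. In all of them $X$ is a singleton, so a coordinate is a sequence.

## 6.1 Rules of positive density

**Corollary 1** *Suppose that $d=0$ and that $\liminf N_n(\omega)/n>0$ for every $\omega\in\Omega$. Then $\Omega$ has zero entropy if and only if it has packing dimension zero in $\{0,1\}^{\mathbb N}$.*

**Proof.** Let $[\omega^n]$ be the cylinder given by the first $n$ terms of $\omega$. By Athreya et al. (2007), the packing dimension of $\Omega$ is the infimum of the numbers $s$ for which some probability $\mu$ satisfies $2^{sn}\mu[\omega^n]\to\infty$ for all $\omega\in\Omega$.

If this infimum is zero, mix such measures over $s=1,\frac12,\frac13,\dots$. The mixture is a witness, because $[\omega^n]\subset B_n(\omega,x,\varepsilon)$ and $n=O(N_n)$.

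Conversely, draw a sequence from a witness $\mu$ and flip each term independently with probability $\varepsilon$. The resulting law gives $[\omega^n]$ mass at least $\mu(B_n(\omega,x,\varepsilon))\,\varepsilon^{\varepsilon n}(1-\varepsilon)^n$. So the dimension is at most $-\varepsilon\log_2\varepsilon-\log_2(1-\varepsilon)$, which tends to zero with $\varepsilon$. ■

## 6.2 Sparse rules

Let $g$ be a strictly increasing sequence of positive integers. For $\beta\in[1,2]$, consider the rule that is active at the stages $\lfloor\beta g(m)\rfloor$, $m\ge1$. These rules form an analytic family $\Omega_g$.

As $\beta$ varies, the first $N$ active stages form at most $1+Ng(N)$ patterns. If $\log g(N)=o(N)$, a witness is obtained by spreading mass proportional to $N^{-2}$ evenly over these patterns. So Blackwell's theorem holds along all the rules at once.

For $g(m)=2^m$ it fails. The active stages follow a branch of the binary tree in which $n$ has children $2n$ and $2n+1$. At each level choose the child with the larger toss, and the left child in case of a tie. Almost surely this branch comes from some $\beta$, and the average toss along it tends to $1/2$. Yet this family has packing dimension zero, and its payoffs divided by the total number of stages tend to zero uniformly. Neither notion detects the failure.

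## 6.3 Orbits

Lehrer (2002, Section 7.4) asks for games related to the ergodic theorem. One natural choice lets the payoffs be driven by an unobserved orbit. Let $T$ be a homeomorphism of a compact metric space $Z$. For a continuous $f:Z\to[0,1]^d$, let $\Omega_f$ be the compact family of coordinates $\omega_n=(1,f(T^n\zeta))$, $\zeta\in Z$.

**Corollary 2** *The conditions of Theorem 2 hold for all the families $\Omega_f$ if and only if $T$ has zero topological entropy.*

**Proof.** Suppose that the topological entropy is zero. For each $r$ there are sets of $e^{o(n)}$ orbits such that every orbit stays within $1/r$ of one of them up to time $n$. Mix the uniform distributions on the corresponding coordinates, with weights proportional to $2^{-r}n^{-2}$. Since $f$ is uniformly continuous, this gives a witness.

Suppose that the topological entropy is positive. By Huang and Ye (2006) (see also Kerr and Li (2007)), there are disjoint closed sets $Z_+,Z_-$ and a set of times $I$ of positive density such that every pattern of visits to $Z_+$ and $Z_-$ along $I$ is realized by some orbit. Take a continuous $f:Z\to[0,1]$ equal to 1 on $Z_+$ and to 0 on $Z_-$. Consider the game with actions $\pm1$ and payoff
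$$\tfrac13\mathbb 1_I(n)\,i_nj_n\,(2f(T^n\zeta)-1).$$
The target $\{0\}$ satisfies Blackwell's condition. On every play, some $\zeta$ receives $1/3$ at all the stages in $I$. So condition (b) of Theorem 2 fails. ■

# 7 Final Remarks

## 7.1 Nearest points and Lehrer's conjecture on convex sets

Definition 1 compares the average with some point of $C$, whereas Lehrer uses the nearest point $\operatorname{Proj}_C$ in $L_2$. He conjectured (Section 7.1 of his paper) that his Theorem 4 holds for every closed convex $C$. When all coordinates are active, this would mean that for uniformly bounded random variables $g_n$ with averages $\bar g_n$, the condition
$$\limsup_N\sum_{n\le N}\frac1n\big\langle\bar g_{n-1}-\operatorname{Proj}_C\bar g_{n-1},\ g_n-\operatorname{Proj}_C\bar g_{n-1}\big\rangle<\infty\tag{7.1}$$
implies $\bar g_n-\operatorname{Proj}_C\bar g_n\to0$ almost surely. This is false, even for a linear subspace.

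Take fair signs $\xi_k,\xi'_k$ and events $F_k$ of probability $1/k$, all independent, and put $\psi_k=\sqrt k\,\xi'_k\mathbb 1_{F_k}$. The variables $\xi_k,\psi_k$ form an orthonormal system. Let $C$ be the closed span of the sums $\xi_k+\psi_k$, so that $\xi_k-\operatorname{Proj}_C\xi_k=(\xi_k-\psi_k)/2$.

Divide the stages into consecutive blocks. In block $k$ let $\bar g_n=\alpha_n\xi_k$, where $\alpha_n$ climbs from 0 to $k^{-1/2}$ and returns to 0. The step at stage $n$ has size $1/n$, except that the last step in each direction may be shorter. Then $g_n=n\bar g_n-(n-1)\bar g_{n-1}$ satisfies $|g_n|\le2$. The $n$-th term of (7.1) is
$$\frac{\alpha_{n-1}^2}{2n}+\frac{\alpha_{n-1}(\alpha_n-\alpha_{n-1})}2\le\frac{\alpha_{n-1}^2}{2n}+\frac{\alpha_n^2-\alpha_{n-1}^2}4.$$
The second part telescopes. The sum of $1/n$ over block $k$ is at most $4k^{-1/2}$, so the first part contributes at most $2k^{-3/2}$ there. Thus (7.1) holds.

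At the peak of block $k$, however, $|\bar g_n-\operatorname{Proj}_C\bar g_n|\ge(1-k^{-1/2})/2$ on $F_k$, and almost surely infinitely many of the events $F_k$ occur. Note that $\bar g_n$ converges uniformly to the point $0\in C$. The failure lies in the nearest point, which is one reason for the form of Definition 1.

## 7.2 Individual games

Theorems 2 and 5 characterize the families and the spaces over which Blackwell's theorem holds in all games. Over a family that does not have zero entropy, a particular target in a particular game may still be approachable everywhere, for instance if it leaves enough slack. We leave open the characterization of such targets.
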